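\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{mathrsfs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\renewcommand{\hat}{\widehat}
\newcommand{\HH}{\mathscr{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A dimension gap for locally stationary covariates]{A dimension gap in the central limit theorem for kernel regression with locally stationary fractal-type covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far the central limit theorem of Kurisu (2022) for the Nadaraya-Watson estimator with the triangle kernel can extend. The covariates are locally stationary with moment order $\rho\ge1$. They take values in a compact set, have small ball probabilities of order $h^{\tau}$, and have a marginal law that is not constant in time. Under standard dependence and bandwidth conditions, we ask for which $\tau$ a limit theorem with a regularly varying normalization can hold at almost every point. In Hilbert space the answer is exactly $\tau\in[1,\infty)$ if $\rho=1$, and exactly $\tau\in\{1\}\cup[2,\infty)$ if $\rho>1$. For the excluded $\tau$, we bound the oscillation of the variance from below, on a set of positive measure, by a constant that depends only on $\tau$. For $\rho>1$, the range $1<\tau<\log_2(1+\sqrt2)$ is excluded in every metric space, whereas every $\tau\in[1.9,2)$ is attained in $C([0,1])$.
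\end{abstract}

\maketitle

\section{Introduction}

The behavior of a kernel estimator with a functional covariate is governed by the probability that the covariate falls in a ball of small radius $h$ (\cite{FeVi06}). A process for which this probability is of order $h^{\tau}$ is said to be of fractal type. The exponent $\tau$ takes the place of the dimension in convergence rates, and it is usually allowed to be any positive number.

Local stationarity, due to \cite{Da97}, describes series whose law drifts slowly. It was brought to nonparametric regression by \cite{Vo12} and to functional data by \cite{vaEi18}. \cite{Ku22} combined the two settings and studied the Nadaraya-Watson (NW) estimator $\hat m(u,x)$ of a time-varying regression function. His framework has since been used for conditional distributions by \cite{TiAlBo25}. His Theorem 3.2 asserts that
\begin{align}\label{eq:clt}
\sqrt{Th\phi(h)}\,\big(\hat m(u,x)-m(u,x)-B_T(u,x)\big)\stackrel{d}{\to}N(0,V(u,x)).
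\end{align}
The small ball probabilities are required only to lie between two multiples of $\phi(h)$, and $\phi(h)=h^\tau$ is admitted for every $\tau>0$.

For stationary data, \cite{Ma05} and \cite{FeMaVi07} obtain a limiting variance from exact asymptotics or regular variation of the small ball probability. \cite{ScZi26} extend the limit theory to singular distributions and product spaces. These works give sufficient conditions. That small ball assumptions can conceal geometric restrictions was noted by \cite{AzFo13}. In Euclidean space, exact asymptotics at almost every point force $\tau$ to be an integer and the law to be rectifiable (\cite{Ma64}, \cite{Pr87}; see \cite{DeMe25} for other norms in the plane). This fails in Hilbert space, where the curves of \cite{Sc37} give exact asymptotics for every $\tau\ge1$. Hence these theorems do not decide when (\ref{eq:clt}) is possible for infinite-dimensional covariates.

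We show that local stationarity itself rules out a further range of dimensions. Consider covariates with a time-varying marginal law, under Assumptions \ref{Ass-M} and \ref{Ass-K} below. Let $\rho$ be the moment order in the definition of local stationarity, and put $\tau_*=\log_2(1+\sqrt2)\approx1.27$. Our results on the validity of (\ref{eq:clt}) at almost every $(u,x)$ are as follows.
\begin{center}
\medskip
\begin{tabular}{llll}
\hline
space & order & impossible for $\tau$ in & attained for $\tau$ in\\
\hline
Hilbert & $\rho=1$ & $(0,1)$ & $[1,\infty)$\\
Hilbert & $\rho>1$ & $(0,1)\cup(1,2)$ & $\{1\}\cup[2,\infty)$\\
metric & $\rho>1$ & $(0,1)\cup(1,\tau_*)$ & $\{1\}\cup[1.9,\infty)$\\
\hline
\end{tabular}
\medskip
\end{center}
The negative entries apply to every process in the class, every deterministic centering, and every regularly varying $\phi$, even one that depends on $(u,x)$. The positive entries are examples with $\phi(h)=h^\tau$. In particular, Theorem 3.2 of \cite{Ku22} does not hold as stated. For $1<\tau<2$ and $\rho=2$, the order considered by \cite{vaEi18}, no further assumption on time-varying Hilbert-valued covariates can restore it with such a normalization. We also give a self-normalized version that is valid for all $\tau$.

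The exclusion of $(0,1)$ adapts a classical argument of \cite{Ma54}. We are not aware of earlier versions of the gaps above $1$, or of the examples with $1.9\le\tau<2$, which show that the full gap $(1,2)$ depends on the geometry of the space.

Section \ref{Sec:setting} describes the setting, Section \ref{Sec:main} states the results, and Section \ref{Sec:concl} lists what remains open. The proofs and the results quoted from the literature are in the Appendix.

\subsection{Notations}
We write $a\lesssim b$ if $a/b$ is bounded along the limit under consideration, and $a\asymp b$ if also $b\lesssim a$. We put $a_+=\max\{a,0\}$, and $B(x,h)$ denotes a closed ball. A positive measurable function $\phi$ is regularly varying if, for some $\beta\in\mathbb R$ and all $s>0$, $\phi(sh)/\phi(h)\to s^\beta$ as $h\to0$. It is slowly varying if $\beta=0$.

\section{Settings}\label{Sec:setting}

\subsection{Model}
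Let $(\HH,d)$ be a compact metric space. A semi-metric is covered by identifying points at distance zero. Following \cite{Ku22}, we observe $\HH$-valued covariates $X_{t,T}$ and responses
\[
Y_{t,T}=m(t/T,X_{t,T})+\sigma(t/T,X_{t,T})\varepsilon_t,\qquad t=1,\dots,T.
\]
The errors $\varepsilon_t$ are i.i.d.\ with mean zero and variance one, and they are independent of the covariates.

\subsection{Local stationarity}
\begin{definition}[\cite{Vo12}, \cite{Ku22}]\label{def:LS}
The array $\{X_{t,T}\}$ is locally stationary of order $\rho$ if there are strictly stationary processes $\{X_t^{(u)}\}_{t\in\mathbb Z}$, $u\in[0,1]$, and positive variables $U_{t,T}^{(u)}$ such that
\[
d\big(X_{t,T},X_t^{(u)}\big)\le\Big(\Big|\frac tT-u\Big|+\frac1T\Big)U_{t,T}^{(u)}\ \text{ a.s.},\qquad \sup_{u,t,T}E\big[(U_{t,T}^{(u)})^\rho\big]<\infty .
\]
\end{definition}
Let $\mu_u$ be the law of $X_t^{(u)}$, and let $\mu=\mu_0$. We call the covariates \emph{time-varying} if $u\mapsto\mu_u$ is not constant. Statements about almost every $(u,x)$ refer to the measure $du\,\mu(dx)$.

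\subsection{Mixing condition}
The strong mixing coefficient $\alpha(k)$ is the supremum of $|P(A\cap A')-P(A)P(A')|$ over all $t$ and $T$, all $A\in\sigma(X_{s,T}:s\le t)$ and all $A'\in\sigma(X_{s,T}:s\ge t+k)$.

\section{Main results}\label{Sec:main}

We first reduce (\ref{eq:clt}) to a property of $\mu$. We then give the lower bounds and the examples.

\subsection{Kernel estimation for regression functions}
The NW estimator is
\[
\hat m(u,x)=\frac{\sum_{t}w_tY_{t,T}}{\sum_{t}w_t},\qquad w_t=K_1\Big(\frac{u-t/T}{h}\Big)K_2\Big(\frac{d(x,X_{t,T})}{h}\Big),
\]
with bandwidth $h=h_T$ and the convention $0/0=0$.

\begin{assumption}\label{Ass-M}
\begin{enumerate}
\item[(A1)] $\{X_{t,T}\}$ is locally stationary of order $\rho\ge1$.
\item[(A2)] There are $\tau,c_0,C_0>0$ such that $c_0h^\tau\le\mu_u(B(x,h))\le C_0h^\tau$ for all $u\in[0,1]$, $x\in\HH$ and $0<h\le1$.
\item[(A3)] $\alpha(k)\lesssim k^{-2}$, and $\sup_{T}\sup_{s\ne t}P\big(X_{s,T},X_{t,T}\in B(x,h)\big)\lesssim h^{2\tau}$ for each $x$.
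\item[(A4)] $m$ and $\sigma$ are continuous, and $\sigma>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{Ass-K}
\begin{enumerate}
\item[(K1)] $K_1$ is a symmetric Lipschitz probability density supported in $[-C_1,C_1]$, and $K_2(v)=(1-v)_+$ for $v\ge0$.
\item[(K2)] $h_T\to0$, $Th_T^{1+\tau}\to\infty$ and $h_{T+1}/h_T\to1$.
\end{enumerate}
\end{assumption}

Condition (A2) is Condition (M2) of \cite{Ku22} for a fractal-type process. His condition contains a factor $f_1(x)$, but it is imposed for all $h>0$, and letting $h\to\infty$ shows that $f_1\asymp1$. It also makes $\HH$ totally bounded, so compactness adds only completeness. His proofs use $E[U_{t,T}^{(u)}]\lesssim1$, which corresponds to $\rho\ge1$, and his Theorem 3.2 is stated for the same $K_2$. The last condition in (K2) holds for all bandwidths of the form $cT^{-a}(\log T)^b$.

\subsection{Asymptotic normality for kernel estimators}
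For $u\in(0,1)$, $x\in\HH$ and $j=1,2$, define
\[
a_j(h)=\frac1{h^{1+\tau}}\int_0^1\!\!\int K_1^j\Big(\frac{u-v}h\Big)K_2^j\Big(\frac{d(x,y)}h\Big)\mu_v(dy)\,dv,\qquad V_h(u,x)=\sigma^2(u,x)\frac{a_2(h)}{a_1(h)^2}.
\]
By (A2), $a_j(h)\asymp1$ and $V_h\asymp1$ as $h\to0$. We measure the oscillation of the variance by
\[
R(u,x)=\sup_{s>0}\ \limsup_{h\to0}\frac{V_{sh}(u,x)}{V_h(u,x)} .
\]
Thus $1\le R\le\limsup_h V_h/\liminf_h V_h$, and $R=1$ exactly when $V_h$ is slowly varying.

\begin{proposition}\label{Prop:clt}
Under Assumptions \ref{Ass-M} and \ref{Ass-K}, the following hold for all $u\in(0,1)$ and $x\in\HH$.
\begin{enumerate}
\item[(i)] Let $B_T(u,x)=\sum_tE[w_t\{m(t/T,X_{t,T})-m(u,x)\}]/\sum_tE[w_t]$. Then
\[
\sqrt{Th^{1+\tau}/V_h(u,x)}\,\big(\hat m(u,x)-m(u,x)-B_T(u,x)\big)\stackrel{d}{\to}N(0,1).
\]
The normalizing factor may be replaced by $\sum_tw_t/\{\sigma^2(u,x)\sum_tw_t^2\}^{1/2}$.
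\item[(ii)] $R(u,x)=1$ if and only if there are a regularly varying $\phi$ and constants $c_T$ for which $\sqrt{Th\phi(h)}(\hat m(u,x)-c_T)$ has a nondegenerate limit law.
\end{enumerate}
\end{proposition}

The next result removes the time variable at almost every point. Put
\[
q(x,h)=\frac{\big(\int K_2(d(x,y)/h)\,\mu(dy)\big)^2}{h^\tau\int K_2^2(d(x,y)/h)\,\mu(dy)} .
\]

\begin{proposition}\label{Prop:density}
Under Assumptions \ref{Ass-M} and \ref{Ass-K}, the measure $du\,\mu_u(dx)$ has a density $p$ with respect to $du\,\mu(dx)$ that is bounded away from $0$ and $\infty$. For almost every $(u,x)$,
\begin{align}\label{eq:Vq}
V_h(u,x)=(1+o(1))\frac{\sigma^2(u,x)\int K_1^2}{p(u,x)\,q(x,h)},
\end{align}
and (\ref{eq:clt}) holds with $\phi(h)=h^\tau$ for some $V(u,x)>0$ if and only if $\theta(x)=\lim_{h\to0}h^{-\tau}\mu(B(x,h))$ exists. In that case
\[
V(u,x)=\frac{2(\tau+1)}{\tau+2}\cdot\frac{\sigma^2(u,x)\int K_1^2}{p(u,x)\theta(x)} .
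\]
\end{proposition}

\begin{remark}
Suppose that $\HH$ lies in a finite-dimensional subspace of a Hilbert space, as in the random coefficient models of \cite{Ku22}. By \cite{Ma64} and \cite{Pr87}, a positive finite $\theta$ exists $\mu$-a.e.\ if and only if $\tau$ is an integer and $\mu$ is $\tau$-rectifiable. For such models, this is therefore the exact condition for (\ref{eq:clt}) to hold almost everywhere with $\phi(h)=h^\tau$.
\end{remark}

\subsection{Lower bounds for the oscillation of the variance}
The following theorem is our main result.

\begin{theorem}\label{Thm:lower}
Suppose that Assumptions \ref{Ass-M} and \ref{Ass-K} hold.
\begin{enumerate}
\item[(i)] If $0<\tau<1$, then for almost every $(u,x)$,
\[
R(u,x)^2\ge\sup_{0<\eta<1}\frac{2+\eta^{1+\tau}}{(1+\eta)^{1+\tau}+(1-\eta)^{1+\tau}}>1 .
\]
\item[(ii)] Let $\rho>1$ and let the covariates be time-varying. If $\HH$ is a subset of a Hilbert space and $1<\tau<2$, then $R(u,x)\ge\kappa(\tau)$ on a set of positive measure, where $\kappa(\tau)>1$ depends only on $\tau$.
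\item[(iii)] Let $\rho>1$ and let the covariates be time-varying. If $1<\tau<\tau_*=\log_2(1+\sqrt2)$, then the conclusion of (ii) holds for every $\HH$, with a possibly different constant $\kappa(\tau)>1$.
\end{enumerate}
\end{theorem}

By Proposition \ref{Prop:clt}, no regularly varying normalization gives a nondegenerate limit at these points. The idea behind (ii) is that for $\rho>1$ the law can change only by moving mass along rectifiable curves in $\HH$. If the variance does not oscillate near such a curve, then the distribution of mass around its tangent line is determined. That distribution leaves only $O(s^2)$ mass for a ball of radius $s$ away from the line.

\begin{remark}
For a concrete case of (i), let the covariates be i.i.d.\ with the uniform law on the middle-third Cantor set. Take Gaussian errors, $m=0$, $\sigma=1$, $h=T^{-1/4}$, and $\phi(h)=\min\{h,1\}^\tau$ with $\tau=\log2/\log3$. The hypotheses of Theorem 3.2 in \cite{Ku22} hold, since his mixing and moment exponents may be taken arbitrarily large. Its conclusion fails at almost every $(u,x)$.
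\end{remark}

\begin{remark}
\cite{FeMaVi07} assume that $\mu(B(x,sh))/\mu(B(x,h))$ converges for every $s\in(0,1]$. Under (A2) the limit must be $s^\tau$, and dominated convergence then shows that $q(x,\cdot)$ is slowly varying. In each case of Theorem \ref{Thm:lower}, their assumption therefore fails on a set of positive $\mu$-measure.
\end{remark}

\subsection{Examples}

\begin{theorem}\label{Thm:examples}
In each of the following cases there are a compact set $\HH$ and time-varying covariates, independent over $t$, that satisfy (A1)--(A3) and have this property: under (A4) and Assumption \ref{Ass-K}, (\ref{eq:clt}) holds with $\phi(h)=h^\tau$ and $V(u,x)>0$ at almost every $(u,x)$.
\begin{enumerate}
\item[(i)] $\tau\ge1$, with $\HH\subset L^2([0,1])$ and $\rho=1$.
\item[(ii)] $\tau=1$ or $\tau\ge2$, with $\HH\subset L^2([0,1])$ and $U_{t,T}^{(u)}=1$.
\item[(iii)] $1.9\le\tau<2$, with $\HH\subset C([0,1])$ and $U_{t,T}^{(u)}=1$.
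\end{enumerate}
\end{theorem}

Parts (i) and (ii) complete the two classifications in Hilbert space. Moreover, none of the three structural hypotheses of Theorem \ref{Thm:lower} (ii) can be omitted. Part (i) shows this for $\rho>1$, and part (iii) shows it for the Hilbert structure. An i.i.d.\ sample from the law $\mu$ of part (i) shows it for time variation.

Finally, exceptional times cannot be excluded from Proposition \ref{Prop:density}, even if each stationary approximation is smooth.

\begin{proposition}\label{Prop:time}
Let (A4) and Assumption \ref{Ass-K} hold. There are covariates in $\HH=[0,1]$ satisfying (A1)--(A3) with $\tau=1$ and bounded $U_{t,T}^{(u)}$, such that each $\mu_u$ has a $C^\infty$ density, $\mu_{1/2}$ is uniform, and $R(1/2,x)>1$ for almost every $x$.
\end{proposition}

\section{Concluding remarks}\label{Sec:concl}

Two-sided small ball bounds determine the order of the variance of the NW estimator, but they do not make it converge. For time-varying Hilbert-valued covariates, we have found exactly the dimensions in which convergence almost everywhere is possible. When the geometry of the covariates is unknown, the self-normalized statistic in Proposition \ref{Prop:clt} remains valid.

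For general metric spaces and $\rho>1$, we have not decided the range $\tau_*\le\tau<1.9$, and we do not claim that either endpoint is optimal. We also do not know whether the gap $(1,2)$ persists in $L^p$ for $1<p<\infty$, $p\ne2$. Our lower bounds use the triangle kernel through the identity (\ref{eq:inv}), so other kernels would need a substitute for it.

\appendix

\section{Proofs}

Throughout, $F(x,h)=\mu(B(x,h))$ and
\[
J(x,h)=\int(h-d(x,y))_+\,\mu(dy)=\int_0^hF(x,r)\,dr .
\]
Since $F(x,\cdot)$ is nondecreasing, for $0<\delta<1$ we have
\begin{align}\label{eq:diff}
\frac{J(x,h)-J(x,(1-\delta)h)}{\delta h}\le F(x,h)\le\frac{J(x,(1+\delta)h)-J(x,h)}{\delta h}.
\end{align}
Apply Definition \ref{def:LS} at $u$ and at $v$, and let $T\to\infty$ with $t/T\to u$. This bounds the Wasserstein distance of order $\rho$:
\begin{align}\label{eq:W}
W_\rho(\mu_u,\mu_v)\le C|u-v| .
\end{align}
In particular, $u\mapsto\mu_u$ is weakly continuous.

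\subsection{Proofs for Section 3.2}

\begin{proof}[Proof of Proposition \ref{Prop:clt}]
Put $n_T=Th^{1+\tau}$, and note that $Th\to\infty$.

(Step 1) For $j=1,2$, the function $K_2^j(d(x,\cdot)/h)$ is $(2/h)$-Lipschitz. For $v\in[(t-1)/T,t/T]$, (A1) gives $E[d(X_{t,T},X_t^{(v)})]\lesssim1/T$. Hence
\[
\Big|E[w_t^j]-K_1^j\Big(\frac{u-v}h\Big)\int K_2^j\Big(\frac{d(x,y)}h\Big)\mu_v(dy)\Big|\lesssim\frac1{Th},
\]
and the left side vanishes for all but $O(Th)$ values of $t$. Averaging over $v$ and summing over $t$ gives $\sum_tE[w_t^j]=n_Ta_j(h)+O(1)$. The same comparison, applied to $2K_2(d(x,\cdot)/(2h))\ge1_{B(x,h)}$, gives
\[
P(X_{t,T}\in B(x,h))\lesssim h^\tau+(Th)^{-1}\lesssim h^\tau .
\]

(Step 2) Let $f_t$ be functions with $|f_t|\le1_{B(x,h)}$ that vanish when $|t/T-u|>C_1h$. For $s\ne t$, the covariance of $f_s(X_{s,T})$ and $f_t(X_{t,T})$ is $O(h^{2\tau})$ by (A3) and Step 1. Its absolute value is also at most $4\alpha(|t-s|)$ (\cite{HaHe80}, Theorem A.5). Therefore
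\begin{align}\label{eq:var}
\Var\Big(\sum_tf_t(X_{t,T})\Big)\lesssim Th\Big(h^\tau+\sum_{k\ge1}\min\{h^{2\tau},k^{-2}\}\Big)\lesssim n_T .
\end{align}
In particular, $\sum_tw_t^j=n_T(a_j(h)+o_p(1))$.

(Step 3) Write $m_t=m(t/T,X_{t,T})$ and $\sigma_t=\sigma(t/T,X_{t,T})$. Then
\[
\big(\hat m(u,x)-m(u,x)-B_T\big)\sum_tw_t=\sum_tw_t\sigma_t\varepsilon_t+\sum_tw_t\big(m_t-m(u,x)-B_T\big).
\]
The last sum has mean zero. By continuity, $m_t-m(u,x)-B_T=o(1)$ uniformly on $\{w_t\ne0\}$. Thus (\ref{eq:var}) shows that this sum is $o_p(\sqrt{n_T})$.

In the first sum on the right, the coefficients $w_t\sigma_t$ are bounded by a constant $C$, and
\[
S_T^2:=\sum_tw_t^2\sigma_t^2=n_T\big(\sigma^2(u,x)a_2(h)+o_p(1)\big).
\]
Given the covariates, the Lindeberg sum at level $\delta$ is at most $E[\varepsilon_1^2I(|\varepsilon_1|>\delta S_T/C)\mid S_T]$, which tends to zero in probability. Hence $S_T^{-1}\sum_tw_t\sigma_t\varepsilon_t\stackrel{d}{\to}N(0,1)$. Together with Step 2, this proves (i).

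(Step 4) If $R=1$, take $\phi(h)=h^\tau/V_h$. Conversely, suppose that a nondegenerate limit exists. By (i) and the convergence of types theorem, $\phi(h_T)V_{h_T}/h_T^\tau\to c\in(0,\infty)$.

Let $T(h)=\min\{T:h_T\le h\}$. By (K2), $h_{T(h)}/h\to1$ as $h\to0$. Whenever $h'/h\to1$, we have $V_{h'}/V_h\to1$ by (A2) and the Lipschitz continuity of the kernels. We also have $\phi(h')/\phi(h)\to1$, because the convergence that defines regular variation is locally uniform in $s$ (\cite{BiGoTe87}, Theorem 1.5.2). Hence $\phi(h)V_h/h^\tau\to c$ as $h\to0$. So $V_h$ is regularly varying, and its index is zero because $V_h\asymp1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:density}]
(Step 1) Let $O\subset\HH$ be open. By Lemma \ref{lem:cover}, there are disjoint balls in $O$, of radii at most $1/5$, whose fivefold enlargements cover $O$. By (A2), $\mu_u(O)\le5^\tau(C_0/c_0)\mu_v(O)$. By outer regularity,
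\begin{align}\label{eq:equiv}
\mu_u\le5^\tau(C_0/c_0)\,\mu_v\qquad\text{for all }u,v\in[0,1].
\end{align}
This gives the density $p$ and its bounds. The measure $du\,\mu(dx)$ is doubling for the maximum metric on $[0,1]\times\HH$, so almost every $(u,x)$ is a Lebesgue point of $p$. At such a point,
\[
a_j(h)=p(u,x)\Big(\int K_1^j\Big)h^{-\tau}\int K_2^j(d(x,y)/h)\,\mu(dy)+o(1),
\]
which proves (\ref{eq:Vq}).

(Step 2) Fix $x$ and put $G(h)=\int(h-d(x,y))_+^2\,\mu(dy)$. Then $G'=2J$ and $h^\tau q=J^2/G$. Consequently $(\sqrt G)'=h^{\tau/2}\sqrt q$ and $J=\sqrt G\,h^{\tau/2}\sqrt q$. Since $G(0)=0$, the nonlinear map from $J$ to $q$ can be inverted:
\begin{align}\label{eq:inv}
\frac{J(x,h)}{h^{1+\tau}}=\sqrt{q(x,h)}\int_0^1\sqrt{q(x,th)}\;t^{\tau/2}\,dt .
\end{align}

(Step 3) By (\ref{eq:Vq}) and Step 4 of the preceding proof, (\ref{eq:clt}) holds with $\phi(h)=h^\tau$ exactly when $q(x,h)$ converges. If it does, then $J(x,h)/h^{1+\tau}$ converges by (\ref{eq:inv}). Letting $h\to0$ and then $\delta\to0$ in (\ref{eq:diff}), we see that $\theta(x)$ exists. Conversely, if $\theta(x)$ exists, then integration gives
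\[
\frac{J(x,h)}{h^{1+\tau}}\to\frac{\theta(x)}{\tau+1},\qquad \frac{G(h)}{h^{2+\tau}}\to\frac{2\theta(x)}{(\tau+1)(\tau+2)} .
\]
Hence $q(x,h)\to\theta(x)(\tau+2)/(2\tau+2)$, which gives the formula for $V$.
\end{proof}

\subsection{Proofs for Section 3.3}

Define $R_0(x)=\sup_{s>0}\limsup_{h\to0}q(x,sh)/q(x,h)$. By (\ref{eq:Vq}), with $s$ replaced by $1/s$, we have $R(u,x)=R_0(x)$ for almost every $(u,x)$. It therefore suffices to bound $R_0$. Condition (A2) and the Lipschitz continuity of $K_2$ give, uniformly in $x,y\in\HH$ and $0<h,h'\le1$,
\begin{align}\label{eq:lip}
q(x,h)\asymp1,\qquad |q(y,h')-q(x,h)|\le C\,\frac{d(x,y)+|h'-h|}{h}.
\end{align}
In particular, the supremum in $R_0$ may be taken over rational $s$, and $R_0$ is Borel measurable.

For $\lambda\ge1$, we call $x$ a \emph{$\lambda$-uniform point} if there are $r_k\to0$ and $c>0$ such that
\begin{align}\label{eq:unif}
1\le\liminf_{k}\frac{J(y_k,s_k)}{c\,s_k^{1+\tau}}\le\limsup_{k}\frac{J(y_k,s_k)}{c\,s_k^{1+\tau}}\le\lambda
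\end{align}
for all $y_k\in\HH$ and $s_k>0$ with $d(x,y_k)\lesssim r_k$ and $s_k\asymp r_k$. This property is preserved when we pass to a subsequence of $r_k$.

\begin{lemma}\label{lem:unif}
Let $\kappa>1$. Then $\mu$-almost every $x$ with $R_0(x)<\kappa$ is $\kappa^2$-uniform.
\end{lemma}

\begin{proof}
Let $A=\{R_0<\kappa\}$. For each rational $s>0$, the sets
\[
A_{s,n}=\{y\in A: q(y,sh)\le\kappa\,q(y,h)\text{ for all }h\le1/n\}
\]
increase to $A$. We can therefore choose integers $n(s)$ so that $D=\bigcap_sA_{s,n(s)}$ misses an arbitrarily small part of $A$. By Lemma \ref{lem:cover}, it suffices to treat a $\mu$-density point $x$ of such a set $D$.

By a diagonal argument, choose $r_k\to0$ so that $q(x,nr_k)$ has a limit $l_n$ for each integer $n\ge1$. Let $l>0$ be a limit point of $(l_n)$. Suppose that $d(x,y_k)\le Mr_k$. There are $y_k'\in D$ with $d(y_k,y_k')=o(r_k)$. Otherwise, along a subsequence, balls of radius $\asymp r_k$ near $x$ would miss $D$, which is impossible at a density point by (A2).

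For rational $s>0$, (\ref{eq:lip}) and the definition of $D$ give
\[
q(y_k,sr_k)=q(y_k',sr_k)+o(1)\le\kappa\,q(y_k',nr_k)+o(1)\le\kappa(l_n+CM/n)+o(1).
\]
In the same way, $q(y_k,sr_k)\ge\kappa^{-1}(l_n-CM/n)-o(1)$. Letting $n\to\infty$ along a subsequence, we find that all limit points of $q(y_k,sr_k)$ lie in $[l/\kappa,\kappa l]$. By (\ref{eq:lip}), the same holds for $q(y_k,s_k)$ whenever $s_k\asymp r_k$.

Since $q$ is bounded, Fatou's lemma applies in both directions to (\ref{eq:inv}). This gives (\ref{eq:unif}) with $\lambda=\kappa^2$ and $c=l/\{\kappa(1+\tau/2)\}$.
\end{proof}

\begin{lemma}\label{lem:curve}
Let $\rho>1$, let the covariates be time-varying, and let $D$ be a Borel set with $\mu(D)=1$. There is a $1$-Lipschitz curve $\gamma$ in $\HH$, defined near $0$, such that $\gamma(0)\in D$ and
\begin{align}\label{eq:md}
d(\gamma(a),\gamma(b))=|a-b|+o(|a|+|b|)\qquad(a,b\to0).
\end{align}
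If $\HH$ lies in a Hilbert space, we may also require $\gamma(a)=\gamma(0)+ae+o(|a|)$ with $\|e\|=1$.
\end{lemma}

\begin{proof}
By (\ref{eq:W}) and Lemma \ref{lem:Lisini}, there is a random absolutely continuous curve $\omega$ in $\HH$ such that $\omega(u)$ has law $\mu_u$ for each $u$. It is nonconstant with positive probability. By (\ref{eq:equiv}) and Fubini's theorem, almost surely $\omega(u)\in D$ for almost every $u$.

Fix a realization with both properties, and let $\gamma$ be its parametrization by arc length. The length function of $\omega$ is absolutely continuous, so it maps null sets to null sets. Hence $\gamma(a)\in D$ for almost every $a$. Choose such an $a$ at which the conclusions of Lemma \ref{lem:Kirchheim} hold, and translate it to $0$.
\end{proof}

For a Radon measure $\nu$ on the half-plane $\Pi=\mathbb R\times[0,\infty)$, put $J_\nu(w,s)=\int(s-|z-w|)_+\,\nu(dz)$. We use two elementary facts about vague convergence $\nu_k\to\nu$. First, $J_{\nu_k}(w_k,s)\to J_\nu(w,s)$ whenever $w_k\to w$. Second, each point of $\supp\nu$ is a limit of points $w_k\in\supp\nu_k$.

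The use of Gaussian integrals in the next proof follows \cite{Pr87} and \cite{KiPr02}. That curves produce a product structure at small scales is also familiar; compare the splitting theorem of \cite{DaEr20}, which we do not need here.

\begin{lemma}\label{lem:halfplane}
For each $\tau\in(1,2)$ there is $\lambda>1$ for which no Radon measure $\nu$ on $\Pi$ satisfies both of the following:
\begin{enumerate}
\item[(a)] $s^{1+\tau}\le J_\nu((t,0),s)\le\lambda s^{1+\tau}$ for all $t\in\mathbb R$ and $s>0$;
\item[(b)] $J_\nu(w,s)\ge s^{1+\tau}$ for all $w\in\supp\nu$ and $s>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Otherwise there are such measures $\nu_k$ with $\lambda_k\to1$. Since $s\,\nu_k(B(0,s))\le J_{\nu_k}(0,2s)$, they are locally uniformly bounded. A subsequence converges vaguely to a measure $\nu$ that satisfies (a) and (b) with $\lambda=1$. Differentiating (a), we get $\nu(B((t,0),s))=(1+\tau)s^\tau$ for all $t$ and $s$.

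Consider $\nu^*(dz)=c_\tau z_2^{\tau-2}dz_1dz_2$. It is locally finite because $\tau>1$. It is also invariant under horizontal translations and homogeneous of degree $\tau$. For a suitable $c_\tau$, it therefore gives these balls the same mass as $\nu$. So the functions $e^{-a|z-(t,0)|^2}$ have equal and finite integrals under $\nu$ and $\nu^*$, that is,
\[
\int e^{2atz_1}e^{-a|z|^2}\nu(dz)=\int e^{2atz_1}e^{-a|z|^2}\nu^*(dz),\qquad a>0,\ t\in\mathbb R .
\]
Fix $a$. By uniqueness of moment generating functions, $e^{-a|z|^2}\nu$ and $e^{-a|z|^2}\nu^*$ have the same first marginal. Integrating $e^{az_1^2}$ over a bounded interval $I$, we obtain
\[
\int_{I\times[0,\infty)}e^{-az_2^2}\,\nu(dz)=\int_{I\times[0,\infty)}e^{-az_2^2}\,\nu^*(dz).
\]
This holds for all $a>0$ and all $I$, so $\nu=\nu^*$ by uniqueness of Laplace transforms.

Now $w=(0,1)$ lies in $\supp\nu$, and $\nu$ has a bounded density near $w$. Thus $J_\nu(w,s)=O(s^3)$ as $s\to0$. This contradicts (b), because $\tau<2$.
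\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:lower}]
(Step 1) We prove (i) by a second-difference form of the annulus argument of \cite{Ma54}. Let $x$ be $\lambda$-uniform. By (A2), there are $y_k$ with $s_k:=d(x,y_k)\asymp r_k$. For real $a$ and $0<\eta<1$,
\[
((1+\eta)s_k-a)_+-2(s_k-a)_++((1-\eta)s_k-a)_+=(\eta s_k-|a-s_k|)_+ .
\]
Take $a=d(x,z)$, use $|d(x,z)-s_k|\le d(y_k,z)$, and integrate over $z$. This gives
\[
J(x,(1+\eta)s_k)+J(x,(1-\eta)s_k)\ge2J(x,s_k)+J(y_k,\eta s_k).
\]
By (\ref{eq:unif}), $\lambda\{(1+\eta)^{1+\tau}+(1-\eta)^{1+\tau}\}\ge2+\eta^{1+\tau}$. Lemma \ref{lem:unif}, applied to all rational $\kappa>1$, now gives the bound in (i). The supremum exceeds $1$ because the denominator is $2+O(\eta^2)$ and $1+\tau<2$.

(Step 2) We prove (ii) with $\kappa(\tau)=\sqrt\lambda$, where $\lambda$ comes from Lemma \ref{lem:halfplane}. Suppose that $R_0<\kappa(\tau)$ holds $\mu$-a.e. By Lemmas \ref{lem:unif} and \ref{lem:curve}, there are a $\lambda$-uniform point $x$ and a curve $\gamma(a)=x+ae+o(|a|)$ in $\HH$ with $\|e\|=1$. Define $f:\HH\to\Pi$ by
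\[
f(z)=\big(\langle z-x,e\rangle,\ \|z-x-\langle z-x,e\rangle e\|\big).
\]
This map is $1$-Lipschitz, and $|f(z)-(t,0)|=\|z-x-te\|$ for every $t$. With $r_k$ and $c$ as in (\ref{eq:unif}), let $\nu_k$ be the image of $c^{-1}r_k^{-\tau}\mu$ under $f/r_k$. By (A2), $\nu_k(B(0,s))\lesssim s^\tau$. Along a subsequence, $\nu_k$ therefore converges vaguely to some $\nu$.

Since $\gamma(tr_k)=x+tr_ke+o(r_k)$, Condition (A2) gives
\[
J_{\nu_k}((t,0),s)=\frac{1}{cr_k^{1+\tau}}\int\big(sr_k-\|z-x-tr_ke\|\big)_+\mu(dz)=\frac{J(\gamma(tr_k),sr_k)}{cr_k^{1+\tau}}+o(1).
\]
By (\ref{eq:unif}), $\nu$ satisfies (a).

For $w\in\supp\nu$, choose $y_k\in\HH$ with $w_k=f(y_k)/r_k\to w$. Then $d(x,y_k)=|f(y_k)|\lesssim r_k$. Since $f$ is $1$-Lipschitz, $J_{\nu_k}(w_k,s)\ge J(y_k,sr_k)/(cr_k^{1+\tau})$. By (\ref{eq:unif}), $\nu$ satisfies (b). This contradicts Lemma \ref{lem:halfplane}.

(Step 3) We prove (iii). Put
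\[
\theta_-=\frac{1-\lambda(1-\delta)^{1+\tau}}\delta,\qquad\theta_+=\frac{\lambda(1+\delta)^{1+\tau}-1}\delta .
\]
Both tend to $1+\tau$ if we let $\lambda\to1$ and then $\delta\to0$. The condition $\tau<\tau_*$ says that $4^\tau<2\cdot2^\tau+1$. We can thus fix $\delta\in(0,1)$ and $\lambda>1$, depending only on $\tau$, such that
\begin{align}\label{eq:pack}
4^\tau\theta_+<(2\cdot2^\tau+1)\,\theta_- .
\end{align}
Suppose that $R_0<\sqrt\lambda$ holds $\mu$-a.e. As in Step 2, there is a $\lambda$-uniform point $x=\gamma(0)$ on a $1$-Lipschitz curve satisfying (\ref{eq:md}). For sequences as in (\ref{eq:unif}), inequality (\ref{eq:diff}) shows that all limit points of $F(y_k,s_k)/(cs_k^\tau)$ lie in $[\theta_-,\theta_+]$.

Let $L_k=\gamma([-4r_k,4r_k])$. The $\epsilon r_k$-neighborhood of $L_k$ is covered by $O(1/\epsilon)$ balls of radius $2\epsilon r_k$, so its mass is $O(\epsilon^{\tau-1}r_k^\tau)$. Since $\tau>1$, this is less than $F(x,r_k)$ for a small fixed $\epsilon$. Hence there is $y_k\in B(x,r_k)$ with
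\[
3s_k:=\dist(y_k,L_k)\in[\epsilon r_k,r_k].
\]
Let $\gamma(a_k)$, $|a_k|\le4r_k$, be a point of $L_k$ nearest to $y_k$. It lies within $2r_k$ of $x$, so $|a_k|\le2r_k+o(r_k)$ by (\ref{eq:md}). For large $k$, the points $y_k^\pm=\gamma(a_k\pm2s_k)$ thus belong to $L_k$, and
\[
d(y_k^\pm,y_k)\ge3s_k,\qquad d(y_k^+,y_k^-)=4s_k+o(r_k).
\]
Fix $b\in(0,1)$. For large $k$, the balls $B(y_k^+,2bs_k)$, $B(y_k^-,2bs_k)$ and $B(y_k,bs_k)$ are disjoint and lie in $B(\gamma(a_k),4s_k)$. Comparing their masses gives $b^\tau(2\cdot2^\tau+1)\theta_-\le4^\tau\theta_+$. Letting $b\to1$ contradicts (\ref{eq:pack}).
\end{proof}

\subsection{Proofs for Section 3.4}

In all the examples, $\xi_t$ and $\xi_t'$ are independent uniform variables on $[0,1]$. The variables indexed by different $t$ are i.i.d., and $X_{t,T}=X_t^{(t/T)}$. Thus (A3) follows from (A2).

\begin{proof}[Proof of Theorem \ref{Thm:examples}]
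By Proposition \ref{Prop:density}, it suffices to construct time-varying covariates that satisfy (A1) and (A2) and for which $\theta$ exists $\mu$-a.e.

(Step 1) For $\tau\ge1$, Lemma \ref{lem:embed} gives a map $\Gamma_\tau:[0,1]\to L^2([0,1])$ with $\|\Gamma_\tau(a)-\Gamma_\tau(b)\|=|a-b|^{1/\tau}$. Let $\HH$ be its image. Put $X_t^{(u)}=\Gamma_\tau(\xi_t/2)$ if $\xi_t'\le u/2$, and $X_t^{(u)}=\Gamma_\tau(\xi_t)$ otherwise.

The argument of $\Gamma_\tau$ has density $1-u/2+u1_{[0,1/2]}\in[1/2,3/2]$. So the covariates are time-varying, (A2) holds, and $\theta=2$ except at the two endpoints. The distance $d(X_{t,T},X_t^{(u)})$ is at most $1$, and it is nonzero with probability at most $|t/T-u|/2$. Hence (A1) holds with $\rho=1$ and $U_{t,T}^{(u)}=1+d(X_{t,T},X_t^{(u)})/(|t/T-u|+1/T)$. This proves (i).

(Step 2) Let $\Psi_u(a)=a+ua(1-a)/2$. This is a bijection of $[0,1]$ with derivative in $[1/2,3/2]$, and $|\Psi_u-\Psi_v|\le|u-v|$. For $\tau=1$, take $X_t^{(u)}=\Psi_u(\xi_t)$, regarded as a constant function.

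For $\tau\ge2$, take $X_t^{(u)}=(\Psi_u(\xi_t),\Gamma_{\tau-1}(\xi_t'))$ in $\HH=[0,1]\times\Gamma_{\tau-1}([0,1])$. This is a subset of $\mathbb R\oplus L^2([0,1])$, which is isometric to $L^2([0,1])$. Conditions (A1) and (A2) are immediate. When both parameters of $x$ are interior and $h$ is small,
\[
F(x,h)=2\int_{-h}^h(h^2-a^2)^{(\tau-1)/2}da,
\]
which is a constant multiple of $h^\tau$. This proves (ii).

(Step 3) Let $1.9\le\tau<2$, $\Lambda=2^{1/(\tau-1)}$ and $g(r)=r^\tau-r$, so that $g(1)=0$ and $g(\Lambda)=\Lambda$. We split $2g$ into two functions, each of which has slope at least $1$ wherever it is positive.

Put $\ell(r)=r-0.94$. We have $g(1)<\ell(1)$, and $g(1.4)>\ell(1.4)$ because $1.4^{1.9}>1.86$. So $g(r_*)=\ell(r_*)$ for some $r_*\in(1,1.4)$, and
\begin{align}\label{eq:rstar}
g(r_*)<0.46<2^{-10/9}\le1/\Lambda .
\end{align}
Next put $y=2/\tau\in(1,20/19]$ and $b_0=y^{1/(\tau-1)}\ge y$. Then $g'\ge1$ on $[b_0,\infty)$. The function $2g-\ell$ is increasing on $[1,\infty)$ and positive at $r_*$. At $b_0$ it equals
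\[
0.94-b_0(3-2y)\le0.94-y(3-2y)\le0.94-\tfrac{340}{361}<0 .
\]
It therefore vanishes at some $b\in(b_0,r_*)$. Define continuous functions $g_0$ and $g_1$ by
\[
\begin{array}{c|ccccc}
 & [0,1] & [1,b] & [b,r_*] & [r_*,\Lambda] & [\Lambda,\infty)\\ \hline
g_0(r) & 0 & 2g(r) & \ell(r) & g(r) & r\\
g_1(r) & 0 & 0 & 2g(r)-\ell(r) & g(r) & r
\end{array}
\]
Then $g_0+g_1=2g$ on $[1,\Lambda]$. The slope of $g_0$ is at least $1$ on $[1,\infty)$, and that of $g_1$ is at least $1$ on $[b,\infty)$.

Let $f_0$ and $f_1$ be the inverses of these two restrictions. They are increasing and $1$-Lipschitz on $[0,\infty)$, and they equal the identity on $[\Lambda,\infty)$. Hence, using (\ref{eq:rstar}) for the second statement,
\begin{align}\label{eq:f}
\max\{1,a\}\le f_i(a)\le\max\{\Lambda,a\},\qquad f_0=f_1\text{ on }[1/\Lambda,\infty).
\end{align}

(Step 4) Let $Z=\{0,1\}^{\mathbb N}$, with coordinatewise addition modulo $2$ and the uniform product measure. The use of this group to obtain exact ball masses is suggested by a one-dimensional example of \cite{Ba24}. For $z\ne0$, let $k(z)\ge1$ be the position of the first $1$, and let $i(z)=z_{k(z)+1}$. Put $k(0)=\infty$. On $\mathbb R\times Z$ define
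\[
N(s,0)=|s|,\qquad N(s,z)=\Lambda^{-k(z)}f_{i(z)}\big(\Lambda^{k(z)}|s|\big)\quad(z\ne0).
\]
By (\ref{eq:f}),
\begin{align}\label{eq:N}
\max\{|s|,\Lambda^{-k(z)}\}\le N(s,z)\le\max\{|s|,\Lambda^{1-k(z)}\}.
\end{align}
We claim that $N(s+s',z+z')\le N(s,z)+N(s',z')$. We may assume that $k=k(z)\le k'=k(z')$ and $k<\infty$. Write $i=i(z)$, $a=\Lambda^k|s|$ and $a'=\Lambda^k|s'|$.
\begin{itemize}
\item If $k'=k$, then $k(z+z')>k$. By (\ref{eq:N}), the left side is at most $\max\{|s+s'|,\Lambda^{-k}\}$, and the right side is at least this large.
\item If $k'\ge k+2$, then $z+z'$ has the same $k$ and $i$ as $z$. The claim follows from $f_i(a+a')\le f_i(a)+a'$.
\item If $k'=k+1$, then $k(z+z')=k$ and $i(z+z')=1-i$. Put $a''=\max\{a',1/\Lambda\}$, which is at most $\Lambda^kN(s',z')$. By (\ref{eq:f}),
\[
f_{1-i}(a+a')\le f_{1-i}(a+a'')=f_i(a+a'')\le f_i(a)+a'' .
\]
\end{itemize}
Thus $d((s,z),(s',z'))=N(s-s',z+z')$ is a translation-invariant metric. By (\ref{eq:N}), it induces the product topology.

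(Step 5) Give $\mathbb R\times Z$ the product of Lebesgue measure and the uniform measure. Let $\Lambda^{-k}\le h\le\Lambda^{1-k}$ with $k\ge1$, and consider the interval $\{s:N(s,z)\le h\}$. Its length is $0$ if $k(z)<k$, is $2\Lambda^{-k}g_{i(z)}(\Lambda^kh)$ if $k(z)=k$, and is $2h$ if $k(z)>k$.

The last two events each have probability $2^{-k}$, and $i(z)$ is uniform given $k(z)$. Every ball of radius $h$ therefore has mass
\[
2^{-k}\big\{2\Lambda^{-k}g(\Lambda^kh)+2h\big\}=2^{1-k}\Lambda^{k(\tau-1)}h^\tau=2h^\tau .
\]
Let $\HH=[0,1]\times Z$ and $X_t^{(u)}=(\Psi_u(\xi_t),\zeta_t)$, where $\zeta_t$ is uniform on $Z$ and independent of $\xi_t$. An interval of length at most $2$ centered in $[0,1]$ has at least half of its length in $[0,1]$. So $h^\tau\le F(x,h)\le2h^\tau$ for $h\le1$, and (A2) follows. Moreover, $\theta=2$ on $(0,1)\times Z$. Since $N(s,0)=|s|$, (A1) holds with $U_{t,T}^{(u)}=1$. Finally, $\HH$ embeds isometrically in $C([0,1])$ by Lemma \ref{lem:embed}. This proves (iii).
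\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:time}]
Choose a Lipschitz function $\chi:\mathbb R\to[0,1]$, supported in $[\delta,C_1]$ for some $\delta>0$, such that $b=\int K_1^2\chi>0$. Let $n_k=2^{k^2}$, and take $k_0$ with $n_{k+1}/n_k>C_1/\delta$ for all $k\ge k_0$. Let $P_u$ be the distribution function of the density
\[
1+\frac12\sum_{k\ge k_0}\chi\big(n_k(u-\tfrac12)\big)\cos(2\pi n_ky),\qquad 0\le y\le1 .
\]
For each $u$, at most one term is nonzero. So the density is smooth, lies in $[1/2,3/2]$, and equals $1$ at $u=1/2$. Integration in $y$ contributes a factor $1/n_k$, so $P_u(y)$ is Lipschitz in $u$, uniformly in $y$. Hence $X_t^{(u)}=P_u^{-1}(\xi_t)$ satisfies (A1) with bounded $U_{t,T}^{(u)}$, and (A2) with $\tau=1$.

Let $u=1/2$, $0<x<1$ and $h=1/n_k$. The terms with index below $k$ vanish on the time window. Those with index above $k$ occupy a fraction $o(1)$ of it. Since
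\[
\int_{-1}^1(1-|z|)\cos(2\pi z)\,dz=0,\qquad\int_{-1}^1(1-|z|)^2\cos(2\pi z)\,dz=\pi^{-2},
\]
we obtain
\[
a_1(h)=1+o(1),\qquad a_2(h)=\frac23\int K_1^2+\frac b{2\pi^2}\cos(2\pi n_kx)+o(1).
\]
For $h=\delta/(C_1n_k)$, the $k$th term also vanishes on the window, and the same formulas hold without the cosine. Thus $R(1/2,x)=1$ forces $\cos(2\pi n_kx)\to0$.

Let $D$ be the set of $x$ at which this convergence holds. The integral $\int_D\cos^2(2\pi n_kx)\,dx$ tends to $0$ by dominated convergence. It also tends to half the Lebesgue measure of $D$ by the Riemann-Lebesgue lemma. So $D$ is a null set.
\end{proof}

\section{Technical Tools}

We record the published results used above, in the forms that we need.

\begin{lemma}[Theorems 1.2 and 1.8 in \cite{He01}]\label{lem:cover}
Every family of balls with bounded radii in a compact metric space has a countable disjoint subfamily whose fivefold enlargements cover its union. If $\pi$ is a doubling measure on the space and $f\in L^1(\pi)$, then for $\pi$-a.e.\ $x$,
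\[
\frac1{\pi(B(x,r))}\int_{B(x,r)}|f-f(x)|\,d\pi\to0\qquad(r\to0).
\]
\end{lemma}

\begin{lemma}[Theorem 5 in \cite{Li07}; Theorem 3.1 in \cite{Li16}]\label{lem:Lisini}
Let $\rho>1$, and let $(\mu_u)_{u\in[0,1]}$ be probability measures on a compact metric space with $W_\rho(\mu_u,\mu_v)\le C|u-v|$. Then there is a random absolutely continuous curve $\omega$ in that space such that $\omega(u)$ has law $\mu_u$ for every $u$.
\end{lemma}

\begin{lemma}[Theorem 2 in \cite{Ki94}]\label{lem:Kirchheim}
Let $\gamma$ be a curve in a metric space, parametrized by arc length. For almost every $a_0$,
\[
d(\gamma(a),\gamma(b))=|a-b|+o(|a-a_0|+|b-a_0|)\qquad(a,b\to a_0).
\]
In a Hilbert space, the Radon-Nikodym property gives in addition that $\gamma'(a_0)$ exists and has norm one for almost every $a_0$.
\end{lemma}

\begin{lemma}[\cite{Sc37}; Chapter XI of \cite{Ba32}]\label{lem:embed}
For $0<H\le1$, the interval $[0,1]$ with the metric $|a-b|^H$ embeds isometrically in $L^2([0,1])$. Every separable metric space embeds isometrically in $C([0,1])$.
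\end{lemma}

\end{document}
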